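\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Lip}{\operatorname{Lip}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Be greedy at both ends: Kolmogorov widths in parametrized optimal control of wave equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study reduced bases for linear-quadratic optimal control of wave equations whose coefficients depend on $p$ parameters. For finite-energy data, the Kolmogorov widths of the optimal controls and of the final time adjoints can be bounded below by $c/\log N$. We split the adjoint into a part recorded at the initial time and a part recorded at the final time, and show that these parts are much easier to approximate. Consider undamped waves on a closed manifold, with coefficients and control profile of Gevrey order $s>1$, and a cost that switches the control on and off through a time weight of the same order. Then the widths of both parts are $O(\exp(-cN^{1/(sp)}))$ for all finite-energy data, and under a summability condition they decay algebraically uniformly in $p$. These bounds extend to boundary control with a spatially constant, parameter-dependent speed and a compatible terminal cost, and they are inherited by a certified greedy algorithm. Without the time weight, the widths on a closed manifold are $O(N^{-1/p}\log N)$. For $p=1$, the exponents with and without the weight are optimal. The main step is to prove that the weighted controllability Gramian is a Gevrey function of the coefficients in operator norm.
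\end{abstract}

\section{Introduction}
We consider optimal control problems for wave equations whose coefficients depend on a parameter. The control has to bring an initial state to a target, or close to it, using little energy. This task is to be solved for many parameter values, so one would like to compute a few solutions offline and recover all others from them.

Greedy control~\cite{LZ} and its extensions to optimal control~\cite{KLM,KR} do this by approximating the optimal final time adjoint in a fixed linear space. Their success depends on the Kolmogorov widths of the set of these adjoints. For waves, the known evidence is discouraging. Free waves can have slowly decaying widths~\cite{GU}, and the map from data to optimal control is not even continuous in operator norm as a function of the metric~\cite[Theorem~1.14]{BDL}. Kleikamp, Lazar and Molinari~\cite{KLM} observed slow decay for the undamped wave equation and concluded that the method needs dissipation to be efficient. More recently, Kleikamp, Lazar and Mu\~noz~\cite{KLMu} showed, for a parameter-independent Gramian, that the adjoints inherit the widths of the targets, and turned to nonlinear surrogates. We know of no convergence rate for greedy control of waves with parameter-dependent speed and general finite-energy data.

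We show that the obstruction has two sources, and that both can be removed without dissipation. The first is the usual step of moving the initial state to the final time and merging it with the target. We instead treat each datum at its own end of the time interval, which gives two \emph{endpoint adjoints}. The second is the abrupt switching of the control at $t=0$ and $t=T$. For undamped waves on a closed manifold of any dimension, with coefficients and control profile of Gevrey order $s>1$ in the space variable and in $p$ parameters, we prove the following for all finite-energy data.
\begin{itemize}
\item If the control is switched on and off by a time weight of Gevrey order $s$, the widths of the endpoint adjoints are $O(\exp(-cN^{1/(sp)}))$.
\item If, in addition, the influences of the parameters are $q$-summable for some $q<1/s$, the widths are $O(N^{1-1/q})$ uniformly in $p$. This is the rate obtained for elliptic equations in~\cite{CDS}.
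\item For the unweighted control energy used in~\cite{KLM}, the widths are $O(N^{-1/p}\log N)$.
\end{itemize}
These statements need no geometric condition when the deviation from the target is penalized in energy. For exact control they need uniform observability. The first two also hold for boundary control on bounded domains if the parameter enters through a spatially constant speed and lower-order terms, and the terminal cost is compatible with the dynamics (Assumption~\ref{as:B}). An example with $p=1$ shows that the exponents in the first and third statements are optimal. In the same example, the widths of the controls and of the unsplit adjoints are at least $c/\log N$.

Several ideas come from earlier work. Smooth time weights were used by Dehman and Lebeau~\cite{DL}, who showed that the inverse Gramian of a fixed smooth metric on a closed manifold is pseudodifferential, and by Ervedoza and Zuazua~\cite{EZ}. That quadratic quantities can depend smoothly on the wave speed is known in seismic inversion~\cite{SS}, and was proved for Gaussian beam approximations in~\cite{MR}. We need an operator norm estimate for exact solutions that controls the growth of all derivatives. It rests on a version of Egorov's theorem with parameters; see~\cite{BR,LM} for uniform and Gevrey versions. Our proof works with iterated commutators, in the spirit of~\cite{Beals,BPS}, and loses nothing in the Gevrey order. Parametric Gevrey regularity of elliptic problems is studied in~\cite{HSS}.

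Section~\ref{sec:problem} introduces the control problems and the splitting. In Section~\ref{sec:gramian} we prove the regularity of the Gramians. Section~\ref{sec:rom} deduces the rates for the widths, the greedy algorithm and a learned surrogate, and Section~\ref{sec:lower} contains the lower bounds. We conclude in Section~\ref{sec:conclusion}. The Egorov estimate is proved in Appendix~\ref{app}.

\section{Parametrized Optimal Control of Waves}\label{sec:problem}

\subsection{Notation and Problem Definition}
Fix $s>1$, $T>0$ and $\PP=[-1,1]^p$. The numbers $\beta_1,\dots,\beta_p\in(0,1]$ measure the influence of the individual parameters. A function is called \emph{Gevrey} if $|\partial^\alpha f|\le C^{|\alpha|+1}|\alpha|!^s$ for all $\alpha$. On a manifold this refers to a fixed finite analytic atlas with relatively compact charts. Real spaces are complexified where convenient.

Put $\partial_j=\beta_j^{-1}\partial/\partial\mu_j$, and $\partial_I=\partial_{i_1}\cdots\partial_{i_k}$ for a word $I=(i_1,\dots,i_k)$ of length $|I|=k$. For a smooth family $Q=(Q_\mu)_{\mu\in\PP}$ of bounded operators, vectors or scalars, let
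\[
[Q]_k=\max_{|I|=k}\,\sup_{\mu\in\PP}\norm{\partial_IQ_\mu},\qquad
\norm{Q}_r=\sum_{k\ge0}\frac{r^k[Q]_k}{k!^s}.
\]
We write $Q\in\GG$ if $\norm{Q}_r<\infty$ for some $r>0$. A collection of families lies \emph{uniformly} in $\GG$ if $r$ and the bound are common to all of them. Unless stated otherwise, the constants $C,c,r>0$ depend only on the quantities in the assumptions, and not on $p$ or $\beta$.

Let $X$ and $U$ be Hilbert spaces. We consider the system
\[
\dot x(t)=A_\mu x(t)+B_\mu u(t),\qquad x(0)=x^0,
\]
where $A_\mu$ generates a group $S_\mu(t)$ on $X$. Given a bounded weight $\theta\ge0$ on $[0,T]$, the control energy is $\norm{u}_\theta^2=\int_0^T\norm{u(t)}^2\theta(t)^{-1}\dd t$, with $u=0$ where $\theta=0$. For $x^0,x^T\in X$ and a self-adjoint operator $M_\mu\ge0$, the \emph{penalized problem} is
\[
\min_u\ \tfrac12\big\langle x(T)-x^T,M_\mu(x(T)-x^T)\big\rangle+\tfrac12\norm{u}_\theta^2 .
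\]
For $\theta\equiv1$ this has the form considered in~\cite{KLM}. The \emph{exact problem} is to minimize $\frac12\norm u_\theta^2$ subject to $x(T)=x^T$. We treat both problems for two classes of systems.

\begin{assumption}[Variable coefficients on a closed manifold]\label{as:A}
Let $\Sigma$ be a compact analytic Riemannian manifold without boundary, $X=H^1(\Sigma)\times L^2(\Sigma)$ and $U=L^2(\Sigma)$. The state $x=(v,\partial_tv)$ solves
\[
\partial_t^2v+H_\mu v=b_\mu u,\qquad H_\mu v=-\operatorname{div}(a_\mu\nabla v)+V_\mu v .
\]
The coefficients are real, the tensor $a_\mu$ is symmetric with $a_\mu\ge cI$, and $H_\mu\ge0$. For all $\alpha$ and $I$,
\[
|\partial_y^\alpha\partial_I(a_\mu,V_\mu,b_\mu)(y)|\le C^{|\alpha|+|I|+1}(|\alpha|+|I|)!^s .
\]
The penalty is a multiple of the energy: $\langle M_\mu x,x\rangle=\kappa(\langle H_\mu v,v\rangle+\norm w^2)$ for $x=(v,w)$, with $\kappa>0$.
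\end{assumption}

This includes $a_\mu=a_0+\sum_j\mu_ja_j$, where $a_j$ has Gevrey norm at most $\beta_j$ and $\sum_j\beta_j\le C$. The profile $b_\mu$ may have arbitrarily small support.

\begin{assumption}[Variable speed and admissible control operator]\label{as:B}
Let $A$ generate a group $S(t)$ on $X$. Let $B$ be admissible, that is, $x\mapsto B^*S(\cdot)^*x$ extends to a continuous map $X\to L^2_{\rm loc}(\RR;U)$. We have
\[
A_\mu=c_\mu(A+D_\mu),\qquad B_\mu=b_\mu B,
\]
where the scalars $c_\mu,b_\mu$ and the bounded operators $D_\mu$ belong to $\GG$, and $\inf_\mu c_\mu>0$. In the penalized problem, both $M_\mu$ and $S_\mu(T)^*M_\mu S_\mu(T)$ belong to $\GG$.
\end{assumption}

\begin{remark}[Boundary control]
Consider $\partial_t^2v+\nu\partial_tv-c_\mu^2\Delta v=0$ on a smooth bounded domain, with constant $\nu\ge0$ and Dirichlet control. It has the form in Assumption~\ref{as:B} for the state $(v,w)=(v,\partial_tv/c_\mu)\in L^2\times H^{-1}$; see~\cite[Section~10.9]{TW} for admissibility. The quadratic form
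\[
\norm v_{L^2}^2+\norm w_{H^{-1}}^2+(\nu/c_\mu)\langle v,w\rangle_{H^{-1}}
\]
decays exactly like $e^{-\nu t}$ along free solutions. It is nonnegative, and hence an allowed penalty, if $\nu\le2c_\mu\sqrt{\lambda_1}$, where $\lambda_1$ is the first Dirichlet eigenvalue. This covers $\nu=0$ and the equation of the second test case in~\cite{KLM}, although not the cost functional used there.
\end{remark}

The following condition on the weight is imposed only where we say so.

\begin{assumption}[Smooth switching]\label{as:W}
The weight $\theta$ is not identically zero, and its extension by zero is Gevrey on $\RR$.
\end{assumption}

\subsection{The Optimality System and its Splitting}
For $\tau\in\{0,T\}$ define the Gramian recorded at time $\tau$,
\[
\Lambda_\mu^\tau=\int_0^T\theta(t)\,S_\mu(\tau-t)B_\mu B_\mu^*S_\mu(\tau-t)^*\dd t ,
\]
in the sense of quadratic forms. In the penalized problem, put
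\[
M_\mu^\tau=S_\mu(T-\tau)^*M_\mu S_\mu(T-\tau),\qquad Z_\mu^\tau=I+M_\mu^\tau\Lambda_\mu^\tau .
\]
The identity $(I+M\Lambda)^{-1}=I-M^{1/2}(I+M^{1/2}\Lambda M^{1/2})^{-1}M^{1/2}\Lambda$ gives $\norm{(Z_\mu^\tau)^{-1}}\le1+\norm{M_\mu^\tau}\norm{\Lambda_\mu^\tau}$.

In the exact problem, put $M_\mu^\tau=I$ and $Z_\mu^\tau=\Lambda_\mu^\tau$. \emph{For this problem we always assume uniform observability}, that is, $\Lambda_\mu^\tau\ge cI$ for all $\mu$ and both $\tau$. Such inequalities are classically derived from the geometric control condition~\cite{BLR}.

In both problems we define the solution operators and the endpoint adjoints by
\[
G_\mu^\tau=(Z_\mu^\tau)^{-1}M_\mu^\tau,\qquad \xi_\mu^\tau=G_\mu^\tau x^\tau .
\]
Note that $M^\tau\in\GG$ in all cases. Under Assumption~\ref{as:A}, conservation of energy gives $M^0=M^T$.

\begin{lemma}[Splitting of the optimal adjoint]\label{lem:split}
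The optimal control is $u_\mu^*=-\theta B_\mu^*\varphi_\mu^*$, where
\begin{equation}\label{eq:split}
\varphi_\mu^*(t)=S_\mu(-t)^*\xi_\mu^0-S_\mu(T-t)^*\xi_\mu^T .
\end{equation}
The final time adjoint is $\varphi_\mu^*(T)=G_\mu^T(S_\mu(T)x^0-x^T)$.
\end{lemma}

\begin{proof}
We omit $\mu$. With $u=\sqrt\theta\,\tilde u$ we have $x(T)=S(T)x^0+L\tilde u$, where $LL^*=\Lambda^T$. The normal equations give $\tilde u=-L^*\varphi^*(T)$ with $Z^T\varphi^*(T)=M^T(S(T)x^0-x^T)$, as in~\cite[Lemma~1]{KLM}. Thus $u^*=-\theta B^*\varphi^*$ with $\varphi^*(t)=S(T-t)^*\varphi^*(T)$.

Formula~\eqref{eq:split} follows once we know that $S(T)^*G^TS(T)=G^0$. We have $\Lambda^T=S(T)\Lambda^0S(T)^*$. In the exact problem it suffices to invert this identity. In the penalized problem it gives $S(T)^*Z^T=Z^0S(T)^*$, so $S(T)^*G^TS(T)=(Z^0)^{-1}M^0$.
\end{proof}

\section{Dependence of the Gramians on the Parameter}\label{sec:gramian}
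Differentiating $S_\mu(t)$ with respect to the wave speed costs one spatial derivative. The next theorem shows that this loss cancels in the Gramians, to all orders.

\begin{theorem}[Gevrey regularity in operator norm]\label{thm:gevrey}
Let Assumption~\ref{as:A} or~\ref{as:B} hold, together with Assumption~\ref{as:W}. Then $\Lambda^0,\Lambda^T,G^0,G^T$ belong to $\GG$ as families of operators on $X$, with constants independent of $p$ and $\beta$.
\end{theorem}

The proof occupies this section. We use that both Gramians have the form
\begin{equation}\label{eq:gram}
\Lambda_\mu=\int_{-T}^T\vartheta(t)\,S_\mu(t)B_\mu B_\mu^*S_\mu(t)^*\dd t,\qquad \vartheta(t)=\theta(\tau-t),
\end{equation}
with $\theta$ extended by zero.

\subsection{A Calculus for Gevrey Families}

\begin{lemma}[Stability of the class $\GG$]\label{lem:calc}
The following statements hold, and they preserve uniformity.
\begin{enumerate}
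\item[(i)] $\norm{QQ'}_r\le\norm Q_r\norm{Q'}_r$.
\item[(ii)] If $Q\in\GG$ and $\sup_\mu\norm{Q_\mu^{-1}}<\infty$, then $Q^{-1}\in\GG$.
\item[(iii)] If $K\in\GG$ is self-adjoint, then for all $t\in\RR$ and all small $r$,
\[
\norm{e^{itK}}_r\le\exp\big(C(r|t|)^{1/s}\big),\qquad [e^{itK}]_k\le C_k(1+|t|)^k .
\]
\item[(iv)] Let $Q,K,K'\in\GG$ with $K,K'$ self-adjoint. Let $F(z,z')=\iint\hat F(t,t')e^{i(tz+t'z')}\dd t\dd t'$ be supported in a fixed square, with $|\partial^\alpha F|\le\delta\,C_0^{|\alpha|}|\alpha|!^s$. Then
\[
F(K,K')\{Q\}:=\iint\hat F(t,t')\,e^{itK}Qe^{it'K'}\dd t\dd t'
\]
satisfies $\norm{F(K,K')\{Q\}}_r\le C\delta$, with $r$ and $C$ independent of $\delta$. Likewise, $f(K)\in\GG$ for every compactly supported Gevrey function $f$ on $\RR$.
\item[(v)] If a sequence lies uniformly in $\GG$ and converges for each $\mu$ in the weak operator topology, then its limit belongs to $\GG$.
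\end{enumerate}
\end{lemma}

\begin{proof}
The Leibniz rule gives $[QQ']_k\le\sum_j\binom kj[Q]_j[Q']_{k-j}$, which implies (i). Put $\norm Q_r^+=\norm Q_r-[Q]_0$, and note that $\norm Q_r^+\le(r/r_0)\norm Q_{r_0}$ for $r\le r_0$.

For (ii), differentiate $QQ^{-1}=I$. Every partial sum $\sigma$ of the series $\norm{Q^{-1}}_r$ satisfies $\sigma\le[Q^{-1}]_0(1+\norm Q_r^+\sigma)$. Hence $\sigma\le2[Q^{-1}]_0$ for small $r$.

For (iii), Duhamel's formula and induction on $|I|\ge1$ give
\begin{equation}\label{eq:dyson}
\partial_Ie^{itK}=\sum_{n=1}^{|I|}(it)^n\sum_{(I_1,\dots,I_n)}\int e^{i\sigma_0tK}(\partial_{I_1}K)e^{i\sigma_1tK}\cdots(\partial_{I_n}K)e^{i\sigma_ntK}\dd\sigma .
\end{equation}
The inner sum runs over ordered partitions of $I$ into nonempty subwords. The integral is over the simplex $\sigma_l\ge0$, $\sum\sigma_l=1$, of volume $1/n!$. The exponentials are unitary, which proves the second bound. The number of partitions with lengths $k_1,\dots,k_n\ge1$ is $m=|I|!/(k_1!\cdots k_n!)$, and $m\ge n!$. Dividing by $|I|!^s$ produces the factor $m^{1-s}\le n!^{1-s}$. Therefore
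\[
\norm{e^{itK}}_r\le\sum_{n\ge0}\frac{(|t|\norm K_r^+)^n}{n!^s}\le\exp\big(s(|t|\norm K_r^+)^{1/s}\big).
\]

For (iv), repeated integration by parts gives $|\hat F(t,t')|\le C\delta\exp(-c|t|^{1/s}-c|t'|^{1/s})$. Apply (i) and (iii) with small $r$. The case of one variable is the same.

For (v), apply the Arzel\`a--Ascoli theorem to the matrix elements. All their derivatives converge and obey the same bounds. Taylor's formula then gives smoothness in operator norm.
\end{proof}

\subsection{Variable Coefficients}
In this subsection Assumption~\ref{as:A} holds and we omit $\mu$. The first lemma treats waves that have comparable frequencies of the same sign. It is stated for a general function of $H$.

\begin{lemma}[Egorov estimate with parameters]\label{lem:egorov}
Let $f$ be a real, compactly supported Gevrey function, and let $P=f((1+h^2H)^{-1})$. Then the operators $e^{itP/h}b^2e^{-itP/h}$ on $L^2$ lie in $\GG$, uniformly for $0<h\le1$ and $|t|\le T$.
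\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

To sum over frequencies, put $h_j=2^{-j}$ and $K_j=(1+h_j^2H)^{-1}$ for $j\ge0$. Let $W_0=K_0$, and $W_j=K_j(1-K_j)$ for $j\ge1$.

\begin{lemma}[Square function estimate]\label{lem:square}
The operators $K_j$ on $L^2$ lie uniformly in $\GG$. For $\sigma\in\{0,1\}$, the operator
\[
\mathbf W^\sigma\colon H^{-\sigma}(\Sigma)\to\ell^2(L^2),\qquad u\mapsto(h_j^\sigma W_ju)_{j\ge0},
\]
belongs to $\GG$.
\end{lemma}

\begin{proof}
Let $H_h^m$ be the Sobolev space with norm $\norm{(1-h^2\Delta)^{m/2}u}$. By elliptic regularity and duality, $1+h^2H\colon L^2\to H_h^{-2}$ has a uniformly bounded inverse. It also lies uniformly in $\GG$. By Lemma~\ref{lem:calc}(ii), so does $K_j\colon H_{h_j}^{-2}\to L^2$.

Let $\Pi_l$ be the spectral projection of $(1-\Delta)^{1/2}$ onto $[2^l,2^{l+1})$. It does not depend on $\mu$. Using $1-K_j=K_jh_j^2H$, we obtain on $L^2$
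\[
\norm{K_j\Pi_l}_r\le C\min(1,4^{j-l}),\qquad \norm{(1-K_j)\Pi_l}_r\le C4^{l-j}.
\]
The two factors of $W_j$ commute, so $\norm{W_j\Pi_l}_r\le C4^{-|j-l|}$ for all $j,l\ge0$. For $|I|=k$ this gives
\[
h_j^\sigma\norm{(\partial_IW_j)u}\le Cr^{-k}k!^s\sum_l2^{-|j-l|}\,2^{-\sigma l}\norm{\Pi_lu}.
\]
Young's inequality and Lemma~\ref{lem:calc}(v) finish the proof.
\end{proof}

\begin{lemma}[Decomposition of the Gramian]\label{lem:blocks}
Let Assumption~\ref{as:W} hold, or let $\theta\equiv1$. Then the Gramian~\eqref{eq:gram} can be written as $\Lambda=\Lambda_{\rm res}+\sum_{\lambda=2,4,8,\dots}\Lambda_\lambda$, where $\Lambda_{\rm res}\in\GG$ and
\begin{enumerate}
\item[(i)] $\norm{\Lambda_\lambda}_r\le C\exp(-c\lambda^{1/s})$ under Assumption~\ref{as:W};
\item[(ii)] $[\Lambda_\lambda]_k\le C_k\lambda^{k-1}\log\lambda$ for all $k\ge0$ if $\theta\equiv1$.
\end{enumerate}
\end{lemma}

\begin{proof}
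\emph{Step 1: Frequency blocks.} Let $\omega=\sqrt H$, $f_0(t,\omega)=\cos t\omega$ and $f_1(t,\omega)=\omega^{-1}\sin t\omega$. Then $S(t)Bu=(f_1bu,f_0bu)$. Up to the Riesz map $X\to H^{-1}\times L^2$, which does not depend on $\mu$, the entries of $\Lambda$ are
\[
\Gamma=\int\vartheta(t)\,f_\sigma(t,\omega)\,b^2f_{\sigma'}(t,\omega)\dd t\colon\ H^{-\sigma'}\to H^\sigma,\qquad\sigma,\sigma'\in\{0,1\}.
\]
Choose a Gevrey function $\chi_0$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $j\ge1$ put $\chi_j(\omega)=\chi_0(h_j\omega)-\chi_0(2h_j\omega)$, so that $\sum_{j\ge0}\chi_j=1$. With $\rho(z)=(1/z-1)^{1/2}$ we have $h_j\omega=\rho(K_j)$. Hence
\[
\chi_j(\omega)f_\sigma(t,\omega)=h_j^\sigma W_j\sum_\epsilon g_{\sigma,\epsilon}(t,K_j)\,e^{i\epsilon t\omega},
\]
where $\epsilon=\pm1$ if $j\ge1$ and $\epsilon=0$ if $j=0$. The functions $g_{\sigma,\epsilon}(t,z)$ are Gevrey on $[-T,T]\times\RR$ and independent of $j$. For $\epsilon=\pm1$ they come from Euler's formula and are supported in $1/5\le z\le4/5$. For $\epsilon=0$ we take $\chi_0(\rho(z))f_\sigma(t,\rho(z))/z$. This extends analytically across $z=1$, because $f_\sigma$ is entire in $\omega^2$, and we cut it off before $z=2$.

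It follows that $\Gamma$ is the weak limit, as $J\to\infty$, of
\begin{equation}\label{eq:sum}
\sum_{j,j'\le J}\ \sum_{\epsilon,\epsilon'}h_j^\sigma W_j\,\Xi\,W_{j'}h_{j'}^{\sigma'},\qquad
\Xi=\int\vartheta(t)\,e^{i\epsilon t\omega}g(t,K_j)\,b^2\,g'(t,K_{j'})e^{i\epsilon't\omega}\dd t,
\end{equation}
where $g=g_{\sigma,\epsilon}$ and $g'=g_{\sigma',\epsilon'}$. Call a block $\Xi$ \emph{resonant} if $|j-j'|\le2$ and $\epsilon+\epsilon'=0$. The resonant blocks form $\Lambda_{\rm res}$. The $O(\log\lambda)$ other blocks with $2^{\max(j,j')}=\lambda$ form $\Lambda_\lambda$.

Fix a real, compactly supported Gevrey function $f$ equal to $\rho$ on $[1/65,64/65]$, and put $P_j=f(K_j)$. Then
\begin{equation}\label{eq:replace}
e^{it\omega}=e^{itP_j/h_j}\quad\text{on the spectral subspace }\ 1/8\le h_j\omega\le8 .
\end{equation}

\emph{Step 2: Resonant blocks.} By~\eqref{eq:replace}, a resonant block equals
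\[
\int\vartheta(t)\,g(t,K_j)\,\big(e^{i\epsilon tP_j/h_j}b^2e^{-i\epsilon tP_j/h_j}\big)\,g'(t,K_{j'})\dd t .
\]
These blocks lie uniformly in $\GG$ by Lemmas~\ref{lem:calc} and~\ref{lem:egorov}. They form a matrix with five diagonals, whose truncations therefore lie uniformly in $\GG$ on $\ell^2(L^2)$. In~\eqref{eq:sum} this matrix is multiplied by $(\mathbf W^\sigma)^*$ and $\mathbf W^{\sigma'}$. Lemmas~\ref{lem:square} and~\ref{lem:calc}(v) give $\Lambda_{\rm res}\in\GG$.

\emph{Step 3: Nonresonant blocks.} Let $\psi(z,z')=\epsilon2^j\rho(z)+\epsilon'2^{j'}\rho(z')$, where a term with zero sign is omitted. On the support of $gg'$ we have $|\psi|\ge\lambda/4$. Indeed, $|\psi|\ge\lambda/2$ if $\epsilon\epsilon'\ge0$. Otherwise $|j-j'|\ge3$ and $|\psi|\ge\lambda/2-\lambda/4$. The functions $\psi/\lambda$ are holomorphic and uniformly bounded on a fixed complex neighborhood of this support. On a smaller fixed neighborhood we thus have $|\psi|\ge\lambda/8$.

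In an eigenbasis of $H$, the block $\Xi$ is obtained by multiplying the matrix elements of $b^2$ by $\int\vartheta gg'e^{it\psi}\dd t$. Integrating by parts $m$ times and using~\eqref{eq:replace}, we get
\begin{equation}\label{eq:ibp}
\Xi=\int e^{i\epsilon tP_j/h_j}\,F_m(t;K_j,K_{j'})\{b^2\}\,e^{i\epsilon'tP_{j'}/h_{j'}}\dd t,\qquad
F_m=(i/\psi)^m\,\partial_t^m(\vartheta gg').
\end{equation}

Under Assumption~\ref{as:W}, Cauchy's estimates for $\psi^{-m}$ give
\[
|\partial_{z,z'}^\alpha F_m|\le C\,(C_1m^s/\lambda)^m\,C^{|\alpha|}|\alpha|!^s ,
\]
with constants independent of $m$, $j$ and $j'$. Choose $m=\lfloor(\lambda/(eC_1))^{1/s}\rfloor$, so that $(C_1m^s/\lambda)^m\le e^{-m}$. By Lemma~\ref{lem:calc}(iv), the middle factor in~\eqref{eq:ibp} has $\norm\cdot_r$-norm at most $C\exp(-c\lambda^{1/s})$ for all small $r$. By Lemma~\ref{lem:calc}(iii), each outer factor has norm at most $\exp(C(r\lambda)^{1/s})$. We fix $r$ so small that the decay dominates. Together with Lemma~\ref{lem:square}, this proves (i).

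If $\theta\equiv1$, take $m=1$. Then $\partial_t\vartheta$ consists of two point masses, and~\eqref{eq:ibp} holds with the corresponding boundary terms. The middle factors have $\norm\cdot_r$-norm at most $C/\lambda$. Derivatives of order $k$ of the outer factors are bounded by $C_k\lambda^k$. Hence $[\Xi]_k\le C_k\lambda^{k-1}$, which proves (ii).
\end{proof}

\subsection{Variable Speed and Completion of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:gevrey}]
By Lemma~\ref{lem:calc}(i) and (ii), it suffices to prove $\Lambda\in\GG$. Under Assumption~\ref{as:A} this follows by summing the bounds in Lemma~\ref{lem:blocks}(i).

Let Assumption~\ref{as:B} hold, and put $J=[-T\sup c_\mu,\,T\sup c_\mu]$. On $C(J;X)$ define
\[
(\mathcal Vy)(t)=\int_0^tS(t-t')^*y(t')\dd t' .
\]
The trajectory $y(t)=e^{t(A+D_\mu)^*}x$ solves $(I-\mathcal VD_\mu^*)y=S(\cdot)^*x$. This Volterra operator has a uniformly bounded inverse. Hence $E_\mu\colon x\mapsto y$ belongs to $\GG$ by Lemma~\ref{lem:calc}(ii).

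By admissibility and Minkowski's inequality, $B^*\mathcal V$ extends to a bounded map $C(J;X)\to L^2(J;U)$; see also~\cite[Section~5.4]{TW}. Therefore the observation map
\[
O_\mu x=B^*y=B^*S(\cdot)^*x+B^*\mathcal VD_\mu^*E_\mu x
\]
belongs to $\GG$. Rescaling time in~\eqref{eq:gram} gives
\[
\Lambda_\mu=b_\mu^2c_\mu^{-1}\,O_\mu^*\,\vartheta(\cdot/c_\mu)\,O_\mu .
\]
Finally, $\vartheta(t/c_\mu)$ lies in $\GG$ uniformly for $t\in J$, by Lemma~\ref{lem:calc}(iv) with the scalar $K=t/c_\mu$. So the multiplication operator in the middle belongs to $\GG$, and $\Lambda\in\GG$.
\end{proof}

\section{Reduced Order Modeling at Both Ends}\label{sec:rom}

\subsection{Decay of the Kolmogorov Widths}
The Kolmogorov width of a bounded set $\MM$ in a Hilbert space is
\[
d_N(\MM)=\inf_{\dim Y\le N}\ \sup_{\xi\in\MM}\operatorname{dist}(\xi,Y).
\]
We are interested in the manifolds $\MM^\tau=\{\xi_\mu^\tau:\mu\in\PP\}$. An \emph{$N$-term polynomial} is a sum of at most $N$ tensor Chebyshev polynomials $T_{\mathbf n}(\mu)$ with coefficients in a Banach space. The second part of the next lemma adapts the summability argument of~\cite{CDS}.

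\begin{lemma}[Polynomial approximation in $\GG$]\label{lem:poly}
Every $Q\in\GG$ can be approximated uniformly on $\PP$
\begin{enumerate}
\item[(i)] by a polynomial of degree less than $n$ in each variable, with error $C\exp(-cn^{1/s})$, where the constants may depend on $p$;
\item[(ii)] by an $N$-term polynomial, with error $CN^{1-1/q}$, for $0<q<1/s$. Here $C$ depends on $q$ and on a bound for $\sum_j\beta_j^q$, but not on $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
In one variable, the coefficients $f_n=\pi^{-1}\int_0^\pi f(\cos t)\cos nt\dd t$ satisfy $f_n=((f')_{n-1}-(f')_{n+1})/(2n)$ for $n\ge1$. Hence $\norm{f_n}\le\frac{(n-k)!}{n!}\sup\norm{f^{(k)}}$ for $k\le n$. In $p$ variables, $Q=\sum_{\mathbf n}2^{|\mathbf n|_0}Q_{\mathbf n}T_{\mathbf n}$, where $|\mathbf n|_0$ counts the nonzero entries, and
\begin{equation}\label{eq:cheb}
\norm{Q_{\mathbf n}}\le Cr^{-|\mathbf k|}|\mathbf k|!^s\beta^{\mathbf k}\prod_j\frac{(n_j-k_j)!}{n_j!}\qquad\text{for all }\mathbf k\le\mathbf n .
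\end{equation}

For (i), let $\mathbf k$ have a single nonzero entry $\lfloor c|\mathbf n|_\infty^{1/s}\rfloor$, placed at a largest entry of $\mathbf n$. For small $c$, this gives $\norm{Q_{\mathbf n}}\le C\exp(-c|\mathbf n|_\infty^{1/s})$. Sum over $|\mathbf n|_\infty\ge n$.

For (ii), fix an integer $\ell>1/q$ and take $k_j=\min(n_j,\ell)$. Raise~\eqref{eq:cheb} to the power $q$ and first sum over all $\mathbf n$ with a given $\mathbf k$. Each $j$ with $k_j\ge1$ contributes a bounded factor, and the others contribute $1$. Since $\mathbf k!\le\ell!^{|\mathbf k|}$, the multinomial theorem gives
\[
\sum_{\mathbf n}\big(2^{|\mathbf n|_0}\norm{Q_{\mathbf n}}\big)^q
\le\sum_{m\ge0}C^{m+1}m!^{sq}\sum_{|\mathbf k|=m}\frac{\beta^{q\mathbf k}}{\mathbf k!}
=\sum_{m\ge0}C^{m+1}m!^{sq-1}\Big(\sum_j\beta_j^q\Big)^m .
\]
This converges because $sq<1$. The $l$-th largest coefficient therefore has norm at most $Cl^{-1/q}$. Keep the $N$ largest ones.
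\end{proof}

\begin{theorem}[Widths of the endpoint adjoints]\label{thm:width}
Consider the penalized problem, or the exact problem under uniform observability. In each of the following cases there is, for $N\ge2$ and $\tau\in\{0,T\}$, an operator-valued $N$-term polynomial $G^{\tau,N}$ with
\[
\sup_{\mu\in\PP}\norm{G_\mu^\tau-G_\mu^{\tau,N}}_{\mathcal L(X)}\le e_N .
\]
In particular, $d_N(\MM^\tau)\le e_N\norm{x^\tau}$ for every $x^\tau\in X$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:A} or~\ref{as:B}, together with Assumption~\ref{as:W}: $\ e_N=C\exp(-cN^{1/(sp)})$.
\item[(b)] Under the same assumptions, for $0<q<1/s$: $\ e_N=CN^{1-1/q}$.
\item[(c)] Under Assumption~\ref{as:A} with $\theta\equiv1$: $\ e_N=CN^{-1/p}\log N$.
\end{enumerate}
In (b), $C$ depends on $p$ and $\beta$ only through a bound for $\sum_j\beta_j^q$. In (a) and (c), the constants may depend on $p$.
\end{theorem}

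\begin{proof}
Cases (a) and (b) follow from Theorem~\ref{thm:gevrey} and Lemma~\ref{lem:poly}. For (c), put $\Lambda^{(n)}=\Lambda_{\rm res}+\sum_{\lambda\le n}\Lambda_\lambda$. Lemma~\ref{lem:blocks}(ii) gives
\[
[\Lambda-\Lambda^{(n)}]_0\le Cn^{-1}\log n,\qquad[\Lambda^{(n)}]_1\le C\log^2n,\qquad[\Lambda^{(n)}]_2\le Cn\log n .
\]
For large $n$ we may define $G^{(n)}$ like $G^\tau$, with $\Lambda^{(n)}$ in place of $\Lambda^\tau$. Then $[G^\tau-G^{(n)}]_0\le Cn^{-1}\log n$, and the $C^2$ norm of $G^{(n)}$ is at most $Cn\log n$. Jackson's theorem holds for Banach-valued functions, since it is proved by convolution. It gives a polynomial of degree less than $n$ in each variable within $Cn^{-2}\cdot n\log n$ of $G^{(n)}$. Take $n=\lfloor N^{1/p}\rfloor$.

Finally, all vectors $G_\mu^{\tau,N}x^\tau$ lie in one space of dimension at most $N$.
\end{proof}

If $x^0=0$, then $\varphi_\mu^*(T)=-\xi_\mu^T$. For control from rest, the theorem thus bounds the widths of the final time adjoints themselves. The width bounds in (a) and (b) also hold for parameter-dependent data $x^\tau\in\GG$, with constants depending on these data, because then $G^\tau x^\tau\in\GG$.

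\begin{remark}[Price of the weight]
Let Assumption~\ref{as:A} hold, and choose $0\le\theta\le1$ equal to $1$ on $[\delta,T-\delta]$. The Gramian then differs from the unweighted one by $O(\delta)$. The optimal value is $\frac12\langle G^Ty,y\rangle$ with $y=S(T)x^0-x^T$, and $\norm u_{L^2}\le\norm u_\theta$. So the weighted optimal control is optimal for the unweighted cost up to $O(\delta\norm y^2)$. The constants in (a) and (b) depend on $\delta$.
\end{remark}

\subsection{Greedy Procedure and Learning of the Coefficients}
We run the greedy procedure of~\cite{KLM} once for each $\tau\in\{0,T\}$, using the residual
\[
\eta_\mu^\tau(\xi)=\norm{M_\mu^\tau x^\tau-Z_\mu^\tau\xi}.
\]
Fix a compact set $\PP_{\rm train}\subset\PP$, which may be finite or all of $\PP$, and start with $X_0^\tau=\{0\}$. Given $X_N^\tau$, let $\tilde\xi_\mu^{\tau,N}$ minimize $\eta_\mu^\tau$ over $X_N^\tau$. Select a parameter $\mu\in\PP_{\rm train}$ at which this minimum is largest, and add $\xi_\mu^\tau$ to the space.

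\begin{theorem}[Certification, convergence and learning]\label{thm:greedy}
In each case of Theorem~\ref{thm:width}, the following holds for $\norm{x^0},\norm{x^T}\le1$.
\begin{enumerate}
\item[(i)] Let $\tilde u$ be the control obtained from~\eqref{eq:split} with arbitrary vectors $\tilde\xi^0,\tilde\xi^T\in X$. Then
\[
\norm{u_\mu^*-\tilde u}_\theta\le C\big(\eta_\mu^0(\tilde\xi^0)+\eta_\mu^T(\tilde\xi^T)\big).
\]
\item[(ii)] On $\PP_{\rm train}$, the greedy residual $\eta_\mu^\tau(\tilde\xi_\mu^{\tau,N})$ is at most $C\exp(-cN^{1/(sp)})$ in case (a), at most $CN^{1-1/q}$ in case (b), and at most $C_\alpha N^{-\alpha}$ for every $\alpha<1/p$ in case (c). The constants depend on $p$ and $\beta$ as in Theorem~\ref{thm:width}.
\item[(iii)] In case (a), let $\pi_N(\mu)$ be the coefficient vector of $\tilde\xi_\mu^{\tau,N}$ in an orthonormal basis. Then $\pi_N\in\GG$ uniformly in $N$. Its tensor Chebyshev interpolant from $n^p$ samples has uniform error at most $C\exp(-cn^{1/s})$, with constants depending on $p$ but not on $N$.
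\end{enumerate}
\end{theorem}

\begin{proof}
Since $Z_\mu^\tau$ and its inverse are uniformly bounded,
\begin{equation}\label{eq:est}
c\norm{\xi-\xi_\mu^\tau}\le\eta_\mu^\tau(\xi)\le C\norm{\xi-\xi_\mu^\tau}.
\end{equation}
An error $e$ in $\xi_\mu^\tau$ causes a control error of norm $\langle\Lambda_\mu^\tau e,e\rangle^{1/2}$. This proves (i).

By~\eqref{eq:est}, the minimal residual is comparable to $\operatorname{dist}(\xi_\mu^\tau,X_N^\tau)$. The procedure is therefore a weak greedy algorithm with constant $\gamma=c/C$. For a compact subset of the unit ball of a Hilbert space, \cite[Corollary~3.3]{DPW} states the following. If $d_N\le C_0N^{-\alpha}$ for all $N$, the greedy error is at most $2^{5\alpha+1}\gamma^{-2}C_0N^{-\alpha}$. If $d_N\le C_0\exp(-c_0N^\alpha)$ for all $N$, it is at most $\sqrt{2C_0}\,\gamma^{-1}\exp(-2^{-1-2\alpha}c_0N^\alpha)$. After rescaling, (ii) follows from Theorem~\ref{thm:width}.

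For (iii), let $\Phi$ be the isometry that maps coefficient vectors to $X_N^\tau$. Omitting $\tau$, we have
\[
\pi_N=(\Phi^*Z^*Z\Phi)^{-1}\Phi^*Z^*Mx,\qquad\Phi^*Z^*Z\Phi\ge c^2I .
\]
So $\pi_N\in\GG$ uniformly in $N$, by Theorem~\ref{thm:gevrey} and Lemma~\ref{lem:calc}. The interpolation bound follows from Lemma~\ref{lem:poly}(i), since the Lebesgue constant is $O(\log^p(n+1))$.
\end{proof}

In case (a) with $\PP_{\rm train}=\PP$, accuracy $\varepsilon$ thus needs $O(\log^{sp}(1/\varepsilon))$ basis vectors and interpolation samples. Online, one evaluates the two interpolants and solves the homogeneous adjoint equation twice, once from each end.

\section{Lower Bounds}\label{sec:lower}

\subsection{The Unsplit Adjoint and the Free Wave}
Let $\MM=\{\varphi_\mu^*(T):\mu\in\PP\}$ be the manifold used in~\cite{KLM}, and let $\mathcal F=\{S_\mu(T)x^0:\mu\in\PP\}$. The next result shows that $\MM$ is essentially as hard to approximate as $\mathcal F$. It is a counterpart of~\cite[Corollary~3.4]{KLMu} for parameter-dependent Gramians.

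\begin{theorem}[Comparison of widths]\label{thm:compare}
In case (a) of Theorem~\ref{thm:width}, let $M_\mu^T\ge cI$ and $\norm{x^0},\norm{x^T}\le1$. Then, for all $m,N\ge1$,
\[
d_{m(N+1)}(\MM)\le C\,d_N(\mathcal F)+C\exp(-cm^{1/(sp)}),
\]
with constants that may depend on $p$. The same holds with $\MM$ and $\mathcal F$ interchanged.
\end{theorem}

\begin{proof}
In $\varphi_\mu^*(T)=G_\mu^T(S_\mu(T)x^0-x^T)$, replace $G^T$ by an $m$-term polynomial and $S_\mu(T)x^0$ by its projection onto an $N$-dimensional space. The result lies in a fixed space of dimension at most $m(N+1)$, which gives the inequality. For the converse, argue in the same way with $S_\mu(T)x^0=(G_\mu^T)^{-1}\varphi_\mu^*(T)+x^T$, using $(G^T)^{-1}=(M^T)^{-1}Z^T\in\GG$.
\end{proof}

\subsection{Sharpness of the Rates}
Consider Assumption~\ref{as:A} with $p=1$, $\Sigma=\RR/2\pi\mathbb Z$, $T=2\pi$, $b=1$ and $H_\mu=-c_\mu^2\partial_y^2$, where $c_\mu=(3+\mu)/2\in[1,2]$. With $\mathbf e_k=\pi^{-1/2}\sin ky$, define the finite-energy state
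\[
\bar x=\Big(0,\sum_{k\ge1}\bar w_k\mathbf e_k\Big),\qquad\bar w_k=\frac1{\sqrt k\,\log(k+1)} .
\]

\begin{theorem}[Lower bounds on the circle]\label{thm:lower}
In this example the following holds for all $N\ge2$, in both the penalized and the exact problem.
\begin{enumerate}
\item[(i)] Let $(x^0,x^T)=(\bar x,0)$, and let $\theta\equiv1$ or Assumption~\ref{as:W} hold. Then $d_N(\MM)\ge c/\log N$.
\item[(ii)] Let $(x^0,x^T)=(0,\bar x)$ and let Assumption~\ref{as:W} hold. Then the set of optimal controls has width at least $c/\log N$ in $L^2(0,T;U)$.
\item[(iii)] Let $x^T=\bar x$ and $\theta\equiv1$. Then $d_N(\MM^T)\ge c/(N\log N)$.
\item[(iv)] Let $x^T=\bar x$. For some weight satisfying Assumption~\ref{as:W}, $d_N(\MM^T)\ge c\exp(-CN^{1/s})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The problem decouples into Fourier modes. If $v_k,w_k$ are the sine coefficients of the state, then $z_k=w_k+ic_\mu kv_k$ solves $\dot z_k=ic_\mu kz_k+u_k$ and has energy $|z_k|^2$. Put
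\[
\Theta(\lambda)=\int_0^T\theta(t)e^{i\lambda(T-t)}\dd t,\qquad
m_0=\kappa^{-1}+\tfrac12\Theta(0),\qquad\gamma_k=\tfrac12\Theta(2c_\mu k),
\]
with $\kappa^{-1}=0$ in the exact problem. In these coordinates,
\[
\Lambda^Tz=\tfrac12\Theta(0)z+\gamma_k\bar z,\qquad G^Tz=\frac{m_0z-\gamma_k\bar z}{m_0^2-|\gamma_k|^2}
\]
on the $k$-th mode, and $\gamma_k\to0$ uniformly in $\mu$. The velocity component of an adjoint state $\varphi$ is $B^*\varphi$, which here is its real part. The $k$-th coefficients of the relevant quantities are therefore
\begin{align*}
B^*\varphi_\mu^*(T)\text{ in (i)}:&\quad \bar w_km_0^{-1}\big(\cos(2\pi c_\mu k)+O(|\gamma_k|)\big),\\
u_\mu^*(t)\text{ in (ii)}:&\quad \bar w_km_0^{-1}\theta(t)\big(\cos(c_\mu k(T-t))+O(|\gamma_k|)\big),\\
B^*\xi_\mu^T\text{ in (iii), (iv)}:&\quad \bar w_km_0^{-2}\big(m_0-\Re\gamma_k+O(|\gamma_k|^2)\big).
\end{align*}

Linear contractions do not increase widths. We may thus keep only the modes $n\le k<2n$, for large $n$, and replace $\bar w_k$ by $\bar w_{2n}\ge c/(\sqrt n\log n)$. A perturbation of norm at most $\delta$ changes the widths by at most $\delta$. Removing the constant term in the last line shifts the index $N$ by at most one.

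We use the following standard observation. Suppose that $y_1,\dots,y_L$ have norms at least $\sigma$ and that their Gram matrix has norm at most $C_1\sigma^2$. An orthogonal projection $\Pi$ of rank $N$ satisfies $\sum_l\norm{\Pi y_l}^2\le NC_1\sigma^2$. Hence
\begin{equation}\label{eq:low}
d_N(\{y_1,\dots,y_L\})\ge\sigma/\sqrt2\qquad\text{for }N\le L/(2C_1).
\end{equation}
In each case below, $L$ is comparable to $n$, and we choose $n$ comparable to $N$.

(i) Take $c_\mu=1+l/n$ for $1\le l<n/2$. The vectors $(\cos(2\pi lk/n))_k$ are orthogonal with norm $\sqrt{n/2}$, and the error terms have norm $o(\sqrt n)$. So~\eqref{eq:low} gives the bound $c\bar w_{2n}\sqrt n\ge c/\log n$.

(ii) Take the same speeds and $y_l=(\theta(t)\cos(c_\mu k(T-t)))_k$. The Fourier transform of $\theta^2$ decays rapidly. The product formula for cosines therefore gives
\[
\norm{y_l}^2\ge cn,\qquad|\langle y_l,y_{l'}\rangle|\le Cn(1+|l-l'|)^{-2}.
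\]
The Gram matrix has norm $O(n)$ by Schur's test, and we conclude as in (i).

(iii) Here $\Re\gamma_k=\sin(4\pi c_\mu k)/(4c_\mu k)$ and $|\gamma_k|\le C/n$. Multiply the $k$-th coordinate by $k/(2n)\le1$, and take $c_\mu=1+l/(2n)$ for $1\le l<n/2$. The main terms are then orthogonal, with norms comparable to $\bar w_{2n}n^{-1/2}$. The errors are $O(\bar w_{2n}n^{-3/2})$. This gives the bound $c/(n\log n)$.

(iv) Choose $s'\in(1,s)$ and a function $\theta_0$ of Gevrey order $s'$ that is positive on $(0,T)$ and zero elsewhere. Its transform satisfies $|\Theta_0(\lambda)|\le C\exp(-c|\lambda|^{1/s'})$. Put $\Omega_j=8^j$, $\varepsilon_j=\exp(-\Omega_j^{1/s})$ and
\[
\theta(t)=\theta_0(t)\Big(1+\sum_{j\ge j_0}\varepsilon_j\cos\big(\Omega_j(T-t)\big)\Big),
\]
where $j_0$ is so large that $\sum_{j\ge j_0}\varepsilon_j<1$. Since $\sum_j\varepsilon_j\Omega_j^k\le C^{k+1}k!^s$, this weight satisfies Assumption~\ref{as:W}.

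Let $n=\Omega_j/4$, and take $c_\mu=2n/l$ for $n\le l<2n$. Then $2c_\mu k=\Omega_jk/l$ lies in $[\Omega_j/2,2\Omega_j]$. Its distance to $0$, to $-\Omega_j$ and to all $\pm\Omega_{j'}$ with $j'\ne j$ is at least $n$. Hence
\[
\gamma_k=\tfrac14\varepsilon_j\,\Theta_0\big(4n(k-l)/l\big)+O\big(\exp(-cn^{1/s'})\big).
\]
The vectors $y_l=(\Re\Theta_0(4n(k-l)/l))_k$ have norm at least $\Theta_0(0)>0$. Their entries are $O((1+|k-l|)^{-2})$, so their Gram matrix is bounded. All error terms, including the quadratic ones, have norm $o(\bar w_{2n}\varepsilon_j)$. So~\eqref{eq:low} gives the bound $c\bar w_{2n}\varepsilon_j\ge c\exp(-Cn^{1/s})$. The available values of $n$ form a geometric sequence, so all $N$ are covered.
\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}
For the systems considered here, fast convergence of greedy control does not require dissipation. In the one-parameter example, the unsplit adjoints have widths at least $c/\log N$. Recording each part of the adjoint at its own end improves the worst-case rate to $1/N$, up to logarithms, without changing the control problem. Switching the control on and off by a Gevrey weight then improves it to $\exp(-cN^{1/s})$. Neither exponent can be increased.

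Several questions remain open. We do not treat a spatially varying, parameter-dependent speed in the presence of a boundary, where glancing rays may limit the regularity of the Gramian. Sharpness of the exponents is proved only for $p=1$. Finally, all results concern the continuous problem, and the constants are not explicit. Whether the rates hold uniformly under discretization, and at which basis sizes they become visible, calls for a separate analytical and numerical study.

\appendix

\section{Proof of Lemma~\ref{lem:egorov}}\label{app}
All operators below act continuously on $C^\infty(\Sigma)$, where the algebraic identities are to be read. Constants are independent of $h\in(0,1]$.

\begin{proof}
\emph{Step 1: Additional derivations.} Using a Gevrey partition of unity, choose a Gevrey embedding $y=(y_1,\dots,y_d)\colon\Sigma\to\RR^d$. Choose also Gevrey vector fields $\mathbf v_1,\dots,\mathbf v_m$ such that $w=\sum_i\langle w,\mathbf v_i\rangle\mathbf v_i$ for every tangent vector $w$. Local orthonormal frames, multiplied by cutoffs whose squares sum to one, have this property. We add to $\partial_1,\dots,\partial_p$ the derivations
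\[
Q\mapsto[\mathbf v_i,Q],\qquad Q\mapsto h^{-1}[y_l,Q].
\]
From now on, words $I$, the numbers $[Q]_k$ and the class $\GG$ refer to this enlarged family. The proofs of Lemma~\ref{lem:calc}(i)--(iv) rest only on the Leibniz rule and Duhamel's formula. They do not require the derivations to commute, and so remain valid.

For an operator $E$, let $|E|$ be the largest $L^2$ operator norm among the $[\mathbf v_i,E]$ and $h^{-1}[y_l,E]$. For $Q$ acting between any two of the spaces $H_h^{-1}$, $L^2$, $H_h^1$, put
\[
\Lip(Q)=\sup_{|E|\le1}h^{-1}\norm{[Q,E]},\qquad\norm Q'=\norm Q+\Lip(Q).
\]
The norm $\norm\cdot'$ is submultiplicative, and $\Lip(Q^{-1})\le\norm{Q^{-1}}^2\Lip(Q)$.

\emph{Step 2: The operator $L=1+h^2H$.} Put $Y_0=I$ and $Y_i=h\mathbf v_i$. For a matrix $q$ of smooth functions, let
\[
L(q)=\sum_{i,j=0}^mY_iq_{ij}Y_j\colon\ H_h^1\to H_h^{-1}.
\]
We claim that $\norm{L(q)}'\le C\norm q_{C^{d+2}}$. By definition, $\norm{[Y_i,E]}\le h|E|$. Next, extend $q_{ij}$ to a compactly supported function on $\RR^d$ and write it as a Fourier integral. Duhamel's formula gives $\norm{[e^{i\eta\cdot y},E]}\le Ch|\eta||E|$, so $\norm{[q_{ij},E]}\le Ch\norm q_{C^{d+2}}|E|$. The claim now follows from the Leibniz rule.

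We have $L=L(q)$, where $q$ satisfies the derivative bounds of Assumption~\ref{as:A} uniformly in $h$. Each new derivation maps $L(q)$ to $L(\mathcal Dq)$. Here $\mathcal D$ is a differential operator of order at most one, with uniformly Gevrey coefficients that do not depend on $\mu$. This follows from
\[
[\mathbf v_k,Y_i]=\sum_l\langle[\mathbf v_k,\mathbf v_i],\mathbf v_l\rangle Y_l,\qquad
h^{-1}[y_l,Y_i]=-\mathbf v_iy_l,\qquad[\mathbf v_k,g]=\mathbf v_kg,
\]
for $i\ge1$ and functions $g$.

To estimate products of the operators $\mathcal D$, use in each chart the submultiplicative norms $\mathcal N_\varrho(q)=\sum_\alpha\varrho^{|\alpha|}\norm{\partial^\alpha q}_\infty/|\alpha|!^s$. For small $\varrho_0$ and $\varrho_0/2\le\varrho'<\varrho\le\varrho_0$, we have $\sup_k(k+1)^s(\varrho'/\varrho)^k\le C(\varrho-\varrho')^{-s}$. Therefore
\[
\mathcal N_{\varrho'}(\mathcal Dq)\le C(\varrho-\varrho')^{-s}\mathcal N_\varrho(q).
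\]
Using equal steps from $\varrho_0$ to $\varrho_0/2$, a product of $k$ such operators costs a factor $(Ck^s)^k$. Parameter derivatives commute with all $\mathcal D$. We conclude that
\[
\norm{\partial_IL}'\le C^{|I|+1}|I|!^s .
\]
The same argument shows that multiplication by $b^2$ belongs to $\GG$ on $L^2$.

\emph{Step 3: The operator $P$.} The operator $L\colon H_h^1\to H_h^{-1}$ is uniformly coercive. Lemma~\ref{lem:calc}(ii), applied with the norm $\norm\cdot'$, shows that $K=L^{-1}$ satisfies $\norm{\partial_IK}'\le C^{|I|+1}|I|!^s$. In particular this holds on $L^2$.

Duhamel's formula gives $\Lip(e^{i\sigma tK})\le\sigma|t|\Lip(K)$ for $\sigma\ge0$. Since $\sum_l\sigma_l=1$, each integrand in~\eqref{eq:dyson} has $\norm\cdot'$-norm at most
\[
(1+|t|\Lip(K))\prod_l\norm{\partial_{I_l}K}' .
\]
So Lemma~\ref{lem:calc}(iii) holds for $\norm\cdot'$ with the additional factor $1+C|t|$. This factor does not affect the convergence of $P=\int\hat f(t)e^{itK}\dd t$. Hence $P\in\GG$, and for some $C_0$ and all $k$,
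\[
\max_{|I|=k}\sup_\mu\Lip(\partial_IP)\le C_0^{k+1}k!^s,\qquad[b^2]_k\le C_0^{k+1}k!^s .
\]

\emph{Step 4: Propagation.} The operator $E(t)=e^{itP/h}b^2e^{-itP/h}$ solves $\dot E=\frac ih[P,E]$ and has constant norm. For $|I|=k\ge1$,
\[
\frac{\mathrm d}{\mathrm dt}\partial_IE=\frac ih[P,\partial_IE]+\sum_{\emptyset\ne J\subset I}\frac ih[\partial_JP,\partial_{I\setminus J}E],
\]
where $J$ runs over subwords. The first term generates a unitary conjugation. A term with $|J|=j$ has norm at most $\Lip(\partial_JP)\,[E]_{k-j+1}$, in which no factor $1/h$ remains.

Put $\gamma_k(t)=[E(t)]_k/k!^s$. For $1\le j\le k$ we have $\binom kj\ge k-j+1$, and so
\[
\binom kj\frac{j!^s(k-j+1)!^s}{k!^s}=\binom kj^{1-s}(k-j+1)^s\le k .
\]
For $0\le t\le T$ we obtain
\[
\gamma_k(t)\le C_0^{k+1}+k\int_0^t\sum_{j=1}^kC_0^{j+1}\gamma_{k-j+1}(t')\dd t' .
\]
Let $R(t)=2C_0\exp(4C_0^2t)$ and $m_n=\max_{1\le k\le n}\sup_{0\le t\le T}\gamma_k(t)R(t)^{-k}$. For fixed $h$, this number is finite by Lemma~\ref{lem:calc}(iii). For $k\le n$, the sum under the integral is at most $2C_0^2m_nR(t')^k$. Moreover, $k\int_0^tR(t')^k\dd t'\le R(t)^k/(4C_0^2)$. Hence $m_n\le C_0+m_n/2$, that is, $m_n\le2C_0$ for all $n$. Thus
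\[
[E(t)]_k\le2C_0R(T)^kk!^s
\]
for all $k$, uniformly in $h$. Negative times are treated in the same way. Restricting to words in the parameter derivatives proves the lemma.
\end{proof}

\end{document}
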